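# Certificate Size and Time Stability in Sequential Bilevel Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential bilevel linear programming in which a Leader repeatedly faces a myopic, optimistic Follower whose fixed cost vector is known only to lie in a polyhedron of dimension $p$. Feasible regions are bounded and feedback is noiseless. Borrero, Prokopyev and Sauré bound the time stability of their Greedy and Best-Case policies by the number of inequivalent Leader actions, and ask whether these policies are the best possible. They are not: on a shortest path interdiction instance with $3k+2$ arcs they need $2^k-1$ periods where two suffice. We give policies whose worst-case time stability is, on every instance, comparable to the value $\tau^*$ of the best deterministic policy. Under Response-Perfect or Value-Perfect feedback it is at most $1+p\tau^*$. It is also at most $4+\sum_{j=2}^p\max\{\kappa,j+1\}$, where $\kappa\le\tau^*$ is the number of periods that a fully informed Leader needs to demonstrate optimality. As a function of $p$ and $\kappa$, the latter bound is optimal up to an additive $3p$. Under Standard feedback we lose a factor polynomial in the dimensions of the Follower's program. For binary actions, rational data and vertex responses, a randomized variant loses a polynomial factor and can be computed with a mixed-integer programming oracle.

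## 1. Introduction

**Motivation.** A patrol that blocks routes seldom knows the costs that guide a smuggler, and has to infer them from his reactions. Borrero et al. (2022), henceforth BPS22, model such situations as a repeated bilevel linear program with an unknown lower-level objective. They evaluate a policy by its *time stability*, the period from which it always implements a full-information optimum.

Their main result (Theorem 2) concerns *Greedy and Best-Case* policies, which act as if the most favorable consistent cost vector were the true one. It bounds their time stability by the number $N$ of distinct feasible regions that the Leader can induce. This number is typically exponential, and it can be infinite when the Leader has continuous variables. BPS22 leave open whether the bound can be improved and whether their policies are worst-case optimal.

One approach to faster convergence comes from max-min interdiction. There, Borrero et al. (2016, 2019) obtain linear bounds by showing that each unmet expectation lowers the dimension of the uncertainty set; see Yang et al. (2021) for weaker feedback. BPS22 show that this argument fails for their policies in the asymmetric setting. Another approach is inverse optimization (Molan et al. 2023), whose guarantees concern the lower level. Bennouna et al. (2025) characterize the non-adaptive cost measurements that suffice to solve a single-level linear program.

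A different approach comes from exact learning. Moshkov (1983), Hegedüs (1995) and Hellerstein et al. (1996) compare adaptive query complexity with the size of certificates for arbitrary, possibly inconsistent, answer patterns. Amin et al. (2011) give a related characterization for maximizing an unknown function. These comparisons lose the logarithm of the size of a finite hypothesis class. In our problem the hypotheses form a continuum and the feedback is real-valued.

**Research goal.** We seek a guarantee that adapts to the instance. It should be expressed through a quantity that also bounds every deterministic policy from below.

**Contribution.** First, we show that Greedy and Best-Case policies can be exponentially slower than necessary under each feedback type of BPS22, even with one unknown cost (Example 1).

Second, we introduce *Forecast-and-Certify* policies (Theorem 1). They retain the guarantee of BPS22. On every instance they are also within a factor $p+1$ of the best deterministic policy under Response-Perfect or Value-Perfect feedback, and within a polynomial factor under Standard feedback. For the first two feedback types, the dimension $p$ and the certificate size $\kappa$ alone bound the time stability. The numbers of actions and constraints and the precision of the data do not enter.

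Third, we show that this bound in $p$ and $\kappa$ is optimal up to an additive $3p$ (Theorem 2). Finally, we give an oracle implementation for binary problems (Theorem 3).

Testing a certificate for a predicted answer pattern is the idea of Moshkov and Hegedüs. We also borrow the halving rule (Littlestone 1988), dimension counting (Li et al. 2008, Borrero et al. 2019) and oracle sampling (Bshouty et al. 1996). Helly-type numbers have been used in proper learning by Bousquet et al. (2020). The main new ingredients are a forecast that errs at most $p$ times and has short certificates by convexity, and the matching lower-bound construction.

**Structure of the paper.** Section 2 states the model and Section 3 examines Greedy and Best-Case policies. Section 4 presents the new policies, Section 5 discusses their computation, and Section 6 concludes. Proofs are in Appendix A.

## 2. Problem Formulation

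**The Follower's response.** In each period $t=1,2,\dots$ the Leader selects an action from a nonempty bounded set $X=\{x\in\mathbb R_+^{|R|-I}\times\mathbb Z_+^I: Hx\le h\}$. The Follower minimizes $c^\top y$ over
$$Y(x)=\{y\in\mathbb R^n_+: Fy+Lx\le f_0\},$$
where $F$ has $m$ rows. We assume that $Y(x)$ is nonempty and bounded for every $x\in X$. Let $z(x;c)$ be the optimal cost, and let $O(x;c)$ be the set of optimal solutions that maximize $d^\top y$. The Follower responds with a point of $O(x;c)$.

**The Leader's decision.** The Leader earns $w(x;c)=b^\top x+d^\top y$ for $y\in O(x;c)$. We write $w^*(c)=\max_{x\in X}w(x;c)$. She knows all data except $c$, which lies in a known polyhedron $\mathcal U^1$ of dimension $p\ge1$. A *scenario* consists of $c\in\mathcal U^1$ and a choice of response $y(x)\in O(x;c)$ for each $x$.

**Feedback.** There are three types.

- *Standard* feedback reveals $z(x;c)$ and $w(x;c)$.
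- *Response-Perfect* (RP) feedback also reveals $y$. Its *equation* is $\hat c^\top y=z(x;c)$.
- *Value-Perfect* (VP) feedback adds to Standard feedback the pairs $(a,c_a)$ with $y_a>0$. Its *equations* are $\hat c_a=c_a$ for these $a$.

Let $\mathcal K(x;\hat c)$ be the set of feedbacks that the points of $O(x;\hat c)$ generate under $\hat c$. A *history* $\mathcal H$ is a finite set of action–feedback pairs. We put
$$\mathcal U(\mathcal H)=\{\hat c\in\mathcal U^1: K\in\mathcal K(x;\hat c)\text{ for all }(x,K)\in\mathcal H\},$$
which is the full update of BPS22. Let $\bar w(\mathcal H)$ be the largest profit recorded in $\mathcal H$, with $\bar w(\emptyset)=-\infty$.

We call $\mathcal H$ *conclusive* if $w^*(\hat c)\le\bar w(\mathcal H)$ for all $\hat c\in\mathcal U(\mathcal H)$. This is the optimality test of BPS22. It holds vacuously when $\mathcal U(\mathcal H)=\emptyset$, and it is preserved when pairs are added.

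**Time stability.** The time stability of a policy in a scenario is the least $t$ such that all actions from period $t$ on are optimal. Let $\tau^\pi$ be its supremum over the scenarios for a deterministic policy $\pi$, and let $\tau^*=\min_\pi\tau^\pi$. The minimizing policy may be tailored to the instance.

## 3. Greedy and Best-Case Policies

Until optimality is certified, a Greedy and Best-Case policy maximizes $w(x;\hat c)$ jointly over $x\in X$ and $\hat c\in\mathcal U(\mathcal H)$. Call $x$ and $x'$ *equivalent* if $Y(x)=Y(x')$, and let $N$ be the number of equivalence classes. The argument of BPS22 gives time stability at most $N+1$. They state $N$; we also count the period in which the Leader returns to her best action.

**Example 1.** Take nodes $0,\dots,k$ and a sink, with the following arcs.

- For $i=1,\dots,k$, two parallel arcs from $i-1$ to $i$, with known costs $0$ and $2^{i-1}$. On these arcs $d_a=c_a$.
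- One arc from $k$ to the sink, with unknown cost $\gamma\in[0,2^k-1]$ and $d_a=0$.
- A bypass of $k+1$ parallel arcs from $0$ to the sink, with known cost $2^k$ and $d_a=0$.

The Leader blocks $k$ arcs, $b=0$, and the Follower takes a shortest path from $0$ to the sink. An action that cuts the chain earns nothing. Any other action fixes a *toll* $u$, the distance from $0$ to $k$, and every $u\in\{0,\dots,2^k-1\}$ is available. The Follower uses the chain, and the Leader earns $u$, exactly when $u+\gamma\le2^k$.

Let $\gamma=2^k-1$, so that the optimal toll is $1$. By induction, a Greedy and Best-Case policy sets the toll $2^k-t$ in period $t$. For $t<2^k-1$ the Follower takes the bypass, and under each feedback type the Leader learns only that $\gamma>t$. Hence *every* such policy has time stability $2^k-1$ in this scenario.

On the other hand, the toll $0$ always reveals $\gamma=z(x;c)$, so $\tau^*\le2$. ■

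The informative action is never best-case optimal. This suggests planning around the feedback that the Leader predicts, rather than the profit she hopes for.

## 4. Forecast-and-Certify Policies

### 4.1. Definitions

A *forecast* $f$ assigns to each $x\in X$ a feedback or the symbol $\bot$. This symbol records no profit and is consistent with no cost vector. Put $f[S]=\{(x,f(x)):x\in S\}$. A finite set $S\subseteq X$ is a *plan for $f$ at $\mathcal H$* if $\mathcal H\cup f[S]$ is conclusive.

Let $\operatorname{size}(f)$ be the least cardinality of a plan for $f$ at the empty history, and define
$$\kappa=\sup\{\operatorname{size}(f): f\text{ is the feedback of a scenario}\},\qquad \eta=\sup_f\operatorname{size}(f).$$
The *certificate size* $\kappa$ involves no learning. It is the number of actions with which a Leader who knows the scenario can convince an observer who knows only $\mathcal U^1$. The number $\eta$ is the analogue of the extended teaching dimension of Hegedüs (1995).

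**Lemma 1.** *For each feedback type, $1\le\kappa\le\eta\le\tau^*\le\binom{m+n}{n}+1$.*

The last inequality is classical basis enumeration (cf. Candler and Townsley 1982). It shows that all these quantities are finite, even when $N$ is not.

**The forecast under RP and VP feedback.** Let $E$ be the set of points of the affine hull of $\mathcal U^1$ that satisfy the equations observed so far. Define
$$W=\begin{cases}\{y:\hat c^\top y\text{ is constant on }E\}&\text{(RP)},\\ \operatorname{span}\{e_a:\hat c_a\text{ is constant on }E\}&\text{(VP)}.\end{cases}$$
The Leader knows the cost of each $y\in W$. Let $y_x$ minimize this cost over $Y(x)\cap W$, with ties resolved by maximizing $d^\top y$. Let $f(x)$ be the feedback generated by $y_x$, and let $f(x)=\bot$ if $Y(x)\cap W=\emptyset$.

The Leader thus predicts that no new equation will be revealed. A *surprise* is a response outside $W$, which she can recognize from the feedback.

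**The forecast under Standard feedback.** Let $\Gamma$ be the number of edge directions, up to scaling, of all the polytopes $Y(x)$. Each is determined by $n-1$ constraint normals, so $\Gamma\le\binom{m+n}{n-1}\le2^{m+n-1}$. The *sign pattern* of $\hat c$ lists the signs of its inner products with these directions.

Let $G$ contain one vector for each sign pattern that occurs in $\mathcal U^1$, and fix points $y_g(x)\in O(x;g)$ for $g\in G$. Let $E_g$ be the set of $\hat c$ in the affine hull of $\mathcal U^1$ such that
$$\big(\hat c^\top y_g(x),\ b^\top x+d^\top y_g(x)\big)=K\tag{1}$$
for all $(x,K)\in\mathcal H$. This is an affine subspace or the empty set. Give $g$ the weight $2^{\dim E_g}$, or $0$ if $E_g=\emptyset$.

At an action $x$, a vector $g$ of positive weight *votes* for the left side of (1) if that side is constant on $E_g$. Otherwise it *abstains*. Let $f(x)$ be a feedback with the largest weight of votes, or $\bot$ if there are no votes. A *surprise* is a feedback different from $f(x)$.

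**Definition 1.** A *Forecast-and-Certify* policy works in phases. A phase forms the forecast $f$ from the current history $\mathcal H$ and selects a smallest plan for $f$ at $\mathcal H$. It implements the actions of the plan in any order and ends at the first surprise. As soon as the history is conclusive, the policy repeats its best observed action forever.

### 4.2. Convergence of Forecast-and-Certify Policies

The next two lemmas describe the progress made in a phase.

**Lemma 2.** *Under RP or VP feedback, let $f$ be the forecast at an observed history $\mathcal H$, and put $C_x=\mathcal U(\mathcal H\cup f[\{x\}])$.*

*(a) A surprise lowers $\dim E$. Any other response to $x$ yields the profit recorded in $f(x)$ and reduces $\mathcal U(\mathcal H)$ to $C_x$.*

*(b) The sets $C_x$ are convex, and only finitely many of them are distinct.*

**Lemma 3.** *Under Standard feedback there are at most $p\log_2(4\Gamma+2)$ surprises.*

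We can now state the main result. Put
$$B(p,k)=\sum_{j=2}^p\max\{k,j+1\}.$$

**Theorem 1.** *Let $\pi$ be a Forecast-and-Certify policy.*

*(i) Under RP or VP feedback,*
$$\tau^\pi\le\min\{\,1+p\eta,\ \ 4+B(p,\kappa)\,\}.$$

*(ii) Under Standard feedback,*
$$\tau^\pi\le1+\eta\big(1+p\log_2(4\Gamma+2)\big)\le1+\eta\big(1+p(m+n+2)\big).$$

*(iii) Under each feedback type, $\tau^\pi\le|X|+1$.*

*In each case the history is conclusive after at most the stated number of periods, so optimality is certified in real time.*

By Lemma 1, both $\kappa$ and $\eta$ may be replaced by $\tau^*$. In particular, under RP or VP feedback,
$$\kappa\le\tau^*\le\tau^\pi\le\min\{1+p\tau^*,\ 4+B(p,\kappa)\}.$$
For these feedback types, a family of instances admits polynomial time stability if and only if its certificate sizes are polynomial. In Example 1, our policies need at most three periods under RP or VP feedback and $O(k)$ periods under Standard feedback.

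**Remark 1.** If $N<\infty$, keep in each equivalence class only one action maximizing $b^\top x$. Then (iii) gives the bound $N+1$ of BPS22, and (i) and (ii) remain valid. Indeed, a forecast on the retained actions extends to $X$ by shifting profits by the difference in $b^\top x$, and this takes scenarios to scenarios. Replacing the actions of a plan by their representatives gives a plan. So neither $\kappa$ nor $\eta$ increases. ■

Call an instance *identifiable* if, in every scenario, the equations of the responses to all $x\in X$ determine $c$ within the affine hull of $\mathcal U^1$.

**Corollary 1.** *Let $\pi$ be a Forecast-and-Certify policy.*

*(i) Under RP or VP feedback, $\tau^\pi\le\binom{p+2}{2}$ on every identifiable instance.*

*(ii) Under VP feedback with $\mathcal U^1$ a bounded box, $\tau^\pi\le1+p\kappa$. If the instance is also identifiable, then $\tau^\pi\le p+1$.*

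### 4.3. Tightness of the Bounds

**Theorem 2.** *For all integers $p,k\ge1$ there is an instance with $\dim\mathcal U^1=p$ such that, under both RP and VP feedback, $\kappa\le k$ and*
$$\tau^*\ge4+B(p,k)-3p.$$

The largest value of $\tau^*$ over instances of dimension $p$ with $\kappa\le k$ is therefore $B(p,k)+O(p)$. For example, $\Omega(p^2)$ periods can be necessary even when a single action always certifies optimality.

The instances are built from *menus*. Each action $i$ offers finitely many *items* $a$. An item has a profit $d_a$ and a *gain*, which is an affine function of a parameter $\theta$ in a polytope $\Theta$. The Follower takes an item of largest gain, with ties resolved in the Leader's favor.

To express this in our model, let $b=0$ and let $X$ be the set of unit vectors. Introduce one variable $y_a$ for each item of each menu, and set
$$Y(x)=\Big\{y\ge0:\ \textstyle\sum_a y_a=1,\ \ y_a\le x_i\text{ whenever }a\text{ belongs to menu }i\Big\}.$$
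Let $c_a$ be a constant minus the gain of $a$, and let $\mathcal U^1$ be the image of $\Theta$. When the chosen item is unique, RP and VP feedback both reveal exactly that item and its gain.

**Remark 2.** In Theorem 1(ii), $\eta$ cannot be replaced by $\kappa$, and the logarithm cannot be removed. Let $\Theta=[-1,1]^2$ and let $g_1,\dots,g_M$ be distinct unit vectors, with $M\ge3$. Each of $M$ actions offers $M$ items with gains $g_j^\top\theta$. Then $p=2$ and $\Gamma\le M^3$. At $\theta=g_j$ the Follower takes item $j$, and his cost does not depend on $j$.

If action $i$ pays $1$ on item $i$ and $0$ otherwise, then $\kappa=1$ and $\tau^*\ge M$.

Suppose instead that action $i$ pays $2$ on item $i$, $1$ on later items and $0$ on earlier ones. The Leader then faces a binary search, so $\tau^*\ge\log_2M$. Yet $\eta\le2$. If a forecast predicts profit $2$, or an impossible outcome, at some action, that action is a plan. Otherwise it predicts profit $1$ at some $i$ and $0$ at $i+1$, and these two predictions are incompatible. ■

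## 5. Computation of the Policies

Definition 1 asks for smallest plans, which may be hard to find. Approximately smallest plans can be found with an NP oracle, that is, by solving feasibility problems of mixed-integer programs.

**Theorem 3.** *Suppose that $X\subseteq\{0,1\}^{|R|}$, that the data and $c$ are rational with total encoding length $\ell$, and that the Follower responds with vertices. For each feedback type and each $\delta\in(0,1)$, there is a randomized policy with an NP oracle for which the following holds with probability at least $1-\delta$.*

*The history becomes conclusive within $\operatorname{poly}(\ell)\,\tau^*$ periods, after which only an optimal action is played. The total computation until then, including oracle calls, is polynomial in $\ell$, $\tau^*$ and $\log(1/\delta)$.*

The policy needs no prior knowledge of $\tau^*$.

## 6. Concluding Remarks

Counting the Leader's actions can greatly overstate the difficulty of an instance, and best-case reasoning can incur that overstated cost. Certificate size determines the optimal time stability up to a factor depending only on $p$ under RP or VP feedback. Under Standard feedback, $\eta$ determines it up to a polynomial factor.

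Our benchmark is the worst-case performance of deterministic policies. The instances of Theorem 2 have many activities with linearly related costs, and we do not know the sharp bound for shortest path interdiction with box uncertainty. We have not shown that the product $p\log\Gamma$ in Theorem 1(ii) is necessary. Theorem 3 is a complexity guarantee, and its practical value has not been tested.

## References

Amin, K., Kearns, M. and Syed, U. (2011), 'Bandits, query learning, and the haystack dimension', *COLT*, PMLR **19**, 87–106.

Bellare, M., Goldreich, O. and Petrank, E. (2000), 'Uniform generation of NP-witnesses using an NP-oracle', *Information and Computation* **163**, 510–526.

Bennouna, O., Bennouna, A., Amin, S. and Ozdaglar, A. (2025), 'What data enables optimal decisions? An exact characterization for linear optimization', arXiv:2505.21692.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2016), 'Sequential shortest path interdiction with incomplete information', *Decision Analysis* **13**(1), 68–98.

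Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2019), 'Sequential interdiction with incomplete information and learning', *Operations Research* **67**(1), 72–89.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2022), 'Learning in sequential bilevel linear programming', *INFORMS Journal on Optimization*, doi:10.1287/ijoo.2021.0063.

Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. (2020), 'Proper learning, Helly number, and an optimal SVM bound', *COLT*.

Bshouty, N. H., Cleve, R., Gavaldà, R., Kannan, S. and Tamon, C. (1996), 'Oracles and queries that are sufficient for exact learning', *Journal of Computer and System Sciences* **52**(3), 421–433.

Candler, W. and Townsley, R. (1982), 'A linear two-level programming problem', *Computers & Operations Research* **9**(1), 59–76.

Hegedüs, T. (1995), 'Generalized teaching dimensions and the query complexity of learning', *COLT*, 108–117.

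Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V. and Wilkins, D. (1996), 'How many queries are needed to learn?', *Journal of the ACM* **43**(5), 840–862.

Li, L., Littman, M. L. and Walsh, T. J. (2008), 'Knows what it knows: A framework for self-aware learning', *ICML*.

Littlestone, N. (1988), 'Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm', *Machine Learning* **2**, 285–318.

Molan, I., Schmidt, M. and Thürauf, J. (2023), 'Learning the follower's objective function in sequential bilevel games', Optimization Online.

Moshkov, M. Yu. (1983), 'Conditional tests', *Problemy Kibernetiki* **40**, 131–170.

Schrijver, A. (1986), *Theory of Linear and Integer Programming*, Wiley.

Yang, J., Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2021), 'Sequential shortest path interdiction with incomplete information and limited feedback', *Decision Analysis*, doi:10.1287/deca.2021.0426.

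## Appendix A: Proofs of the Formal Results

**Proof of Lemma 1.** The first two inequalities follow from the definitions.

For the last one, let $J$ be a set of $n$ linearly independent constraints of the Follower, with basic solution $y_J(x)$. When the compact set $\{x\in X:y_J(x)\in Y(x)\}$ is nonempty, let $x_J$ maximize $b^\top x+d^\top y_J(x)$ over it.

Given $c$ and $x$, a vertex of $O(x;c)$ equals $y_J(x)$ for some $J$ that is dual feasible for $c$. Dual feasibility does not depend on $x$, so $y_J(x_J)$ is optimal for the Follower at $x_J$. Hence
$$w(x;c)\le b^\top x_J+d^\top y_J(x_J)\le w(x_J;c).$$
Thus $w^*(c)$ is attained at some $x_J$. Trying every $x_J$ and keeping the best gives the bound.

To prove $\eta\le\tau^*$, fix $f$. Simulate an optimal policy for $\tau^*$ periods, answering each action $x$ with $f(x)$, and stop early if no cost vector remains consistent. Let $S$ be the set of actions used.

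If $\hat c\in\mathcal U(f[S])$, some scenario with cost vector $\hat c$ generates $f(x)$ for all $x\in S$. The simulation is the policy's run in that scenario, so its action in period $\tau^*$ earns $w^*(\hat c)$. Therefore $S$ is a plan. ■

**Proof of Lemma 2.** Let $K$ be an RP or VP feedback generated at $x$ by some $y\in Y(x)$ and some cost vector. Then
$$K\in\mathcal K(x;\hat c)\iff \hat c\text{ satisfies the equations of }K\text{ and }y\in O(x;\hat c).\tag{A-1}$$
Indeed, the equations force $\hat c^\top y$ to equal the recorded cost. Given them, $y\in O(x;\hat c)$ holds exactly when $z(x;\hat c)$ and $w(x;\hat c)$ equal the recorded values.

The equations of a response in $W$ hold throughout $E\supseteq\mathcal U(\mathcal H)$. Hence
$$C_x=\{\hat c\in\mathcal U(\mathcal H):y_x\in O(x;\hat c)\}$$
if $f(x)\ne\bot$, and $C_x=\emptyset$ otherwise.

(a) A response outside $W$ gives an equation that $c$ satisfies but that fails somewhere on $E$. So $\dim E$ drops.

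A response $y\in W$ is lexicographically optimal over $Y(x)$, and hence over $Y(x)\cap W$. It therefore has the same known cost and the same profit as $y_x$. For $\hat c\in E$ it follows that $y\in O(x;\hat c)$ if and only if $y_x\in O(x;\hat c)$. Now apply (A-1).

(b) We have $y\in O(x;\hat c)$ if and only if every feasible direction $\xi$ of $Y(x)$ at $y$ satisfies
$$\hat c^\top\xi\ge0\ \text{ if }d^\top\xi\le0,\qquad \hat c^\top\xi>0\ \text{ if }d^\top\xi>0.$$
These conditions define a convex set that depends only on the constraints tight at $y$. By (A-1), $\mathcal U(\mathcal H)$ is convex as well. So each $C_x$ is convex, and there are finitely many possibilities for it. ■

**Proof of Lemma 3.** A vertex of a polytope is optimal exactly when no incident edge improves it. So $O(x;\hat c)$ depends on $\hat c$ only through its sign pattern.

Let $P(\Gamma,p)$ be the largest number of sign patterns of $\Gamma$ hyperplanes in a $p$-dimensional affine space. Adding one hyperplane gives $P(\Gamma,p)\le P(\Gamma-1,p)+2P(\Gamma-1,p-1)$. By induction, $P(\Gamma,p)\le(2\Gamma+1)^p$. The initial total weight is thus at most $(4\Gamma+2)^p$.

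The vector $g\in G$ with the sign pattern of $c$ always has $c\in E_g$. Hence the total weight is always at least $1$. Weights never increase.

Suppose that $K\ne f(x)$ is observed, and compare with the weights at the start of the phase. If $g$ abstained at $x$, then $E_g$ loses a dimension or becomes empty, so its weight at least halves. A vector that voted for a feedback other than $K$ loses all its weight. The voters for $K$ held at most half of the voting weight, because $f(x)$ received at least as much. Therefore each surprise at least halves the total weight. ■

**Proof of Theorem 1.** A plan at the empty history is a plan at every history. Each phase therefore lasts at most $\eta$ periods. A phase without a surprise ends with a conclusive history. This is immediate under Standard feedback and follows from Lemma 2(a) otherwise.

(i) By Lemma 2(a), there is at most one phase for each value $j=\dim E$. If $j=0$, then $c$ is known and a smallest plan is one optimal action. Hence $\tau^\pi$ is at most one plus the total length of the phases with $1\le j\le p$. This gives $\tau^\pi\le1+p\eta$.

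For the second bound, consider a phase with $j\ge1$ and put $C=\bigcap_{x\in X}C_x$.

*Case 1: $C=\emptyset$.* By Lemma 2(b), the $C_x$ form a finite family of convex subsets of the $j$-dimensional space $E$. By Helly's theorem, at most $j+1$ of them have empty intersection. The corresponding actions form a plan.

*Case 2: there is $\hat c\in C$.* Then $y_x\in O(x;\hat c)$ for every $x$. So $f$ is the feedback of the scenario with cost vector $\hat c$ and responses $y_x$, and it has a plan of size at most $\kappa$.

The phase thus lasts at most $\max\{\kappa,j+1\}$ periods.

For $j=1$ it lasts at most three periods. The $C_x$ are then intervals, so two of them have intersection $C$. If $C\ne\emptyset$, all vectors in $C$ give each action its forecast profit, so they share an optimal action. These three actions form a plan. Summing over $j$ gives $\tau^\pi\le1+3+B(p,\kappa)$.

(ii) By Lemma 3 there are at most $1+p\log_2(4\Gamma+2)$ phases, each of at most $\eta$ periods. Also, $4\Gamma+2\le2^{m+n+2}$.

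(iii) Suppose that $x$ has already been played. Under Standard feedback, every vector of positive weight votes for the feedback observed at $x$. Under RP or VP feedback, the observed response now lies in $W$. The proof of Lemma 2(a) then shows that $C_x=\mathcal U(\mathcal H)$ and that $f(x)$ records the observed profit.

In either case, a smallest plan does not contain $x$. No action is repeated before the history is conclusive, and a history containing all actions is conclusive. ■

**Proof of Corollary 1.** (i) In Case 2 above, all responses of the scenario lie in $W$, so their equations hold throughout $E$. For $j\ge1$ this contradicts identifiability. Only Case 1 occurs, and
$$\tau^\pi\le1+\sum_{j=1}^p(j+1)=\binom{p+2}2.$$

(ii) Let $\bar c$ agree with $c$ on the coordinates that are constant on $E$, and equal the upper bound of the box elsewhere. Let $y\in W$. Passing from any $\hat c\in\mathcal U(\mathcal H)$ to $\bar c$ keeps the cost of $y$ and lowers the cost of no nonnegative vector. So $y\in O(x;\hat c)$ implies $y\in O(x;\bar c)$.

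Applied to past responses, this gives $\bar c\in\mathcal U(\mathcal H)$. Applied to $y_x$, it shows that $\bar c$ lies in every nonempty $C_x$. In Case 1 some $C_x$ is therefore empty, and the phase lasts one period. Both claims follow. ■

The proof of Theorem 2 uses a system of nested half-spaces. A *word* is a sequence over $\{1,\dots,q\}$ of length at most $s-1$, and a *leaf* is a word of length $s-1$. Two words are *comparable* if one is a prefix of the other.

**Lemma 4.** *Let $s\ge1$ and $q\ge2$. There are points $u_\lambda\in\mathbb R^s_+$ with coordinate sum at most $1$, indexed by the leaves, and affine functions $h_v$, indexed by the nonempty words, with the following properties.*

*(a) If $v$ is a prefix of $\lambda$, then $h_v(u_\lambda)$ is positive and depends only on $|v|$. Otherwise $h_v(u_\lambda)<0$.*

*(b) On a neighborhood of $\operatorname{conv}\{u_\lambda\}$, the inequality $h_v\ge0$ implies $h_{v'}>0$ for each nonempty proper prefix $v'$ of $v$. It also implies $h_{v'}<0$ for each $v'$ incomparable with $v$.*

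**Proof of Lemma 4.** We first construct points $u_\lambda$ and affine functions $a_v$ such that $a_v(u_\lambda)\ge0$, with equality exactly when $v$ is a prefix of $\lambda$. For $s=1$ take a single point.

Given a configuration in $\mathbb R^s$, rescale it so that all first coordinates lie in $(0,1)$. Put $\chi_i(t)=(2i+1)t-i(i+1)$, and define
$$u_{i\lambda}=\big(u_\lambda+ie_1,\ \chi_i(u_{\lambda,1}+i)\big)\in\mathbb R^{s+1},\qquad a_i(u)=u_{s+1}-\chi_i(u_1).$$
Since $t^2-\chi_i(t)=(t-i)(t-i-1)$, we have $\chi_i(t)>t^2>\chi_{i'}(t)$ for $t\in(i,i+1)$ and $i'\ne i$. So $a_i$ vanishes on the $i$th copy and is positive on the others. For nonempty $v$, put
$$a_{iv}(u)=a_v\big((u_1,\dots,u_s)-ie_1\big)+M'a_i(u)$$
with $M'$ large. This completes the induction.

An affine change of coordinates places the points in the required simplex. Scale the $a_v$ so that their nonzero values at the points lie in an interval $[1,M]$, and put $h_v=(3M)^{-|v|}-a_v$. Then (a) holds.

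Let $u$ be a convex combination of the points, and let $\mu(v)$ be the weight it places on leaves that do not extend $v$. Then $\mu(v)\le a_v(u)\le M\mu(v)$. Suppose that $h_v(u)\ge0$, so that $\mu(v)\le(3M)^{-|v|}\le1/3$.

- If $v'$ is a nonempty proper prefix of $v$, then $a_{v'}(u)\le M\mu(v)<(3M)^{-|v'|}$. Hence $h_{v'}(u)>0$.
- If $v'$ is incomparable with $v$, then $a_{v'}(u)\ge\mu(v')\ge2/3$. Hence $h_{v'}(u)<0$.

The set where (b) fails is closed and misses the compact convex hull. It therefore misses a neighborhood of the hull. ■

**Proof of Theorem 2.** Put $s=\min\{p,\max\{1,k-4\}\}$ and $r=p-s$. If $s\ge2$, apply Lemma 4 with $q=k-2$. If $s=1$, the only word is the empty one and $q$ plays no role.

*Step 1: parameters.* Let $\beta=p+2$, and let $\Theta$ be the simplex of nonnegative vectors in the hyperplane
$$\mathbb A=\Big\{\theta\in\mathbb R^{p+1}:\sum_i\theta_i=1+\sum_{i=1}^r\beta^i\Big\}.$$
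An *ordering* $\alpha$ is a sequence of $r$ distinct indices from $\{1,\dots,p+1\}$. For $1\le l\le r$ define
$$\Delta^\alpha_l(\theta)=\theta_{\alpha_l}-\operatorname{mean}\{\theta_i:i\notin\{\alpha_1,\dots,\alpha_{l-1}\}\}.$$
Let $\rho^\alpha(\theta)\in\mathbb R^s$ list the first $s$ of the $s+1$ coordinates outside $\alpha$.

For an ordering $\sigma$ and a leaf $\lambda$, define $\theta^{\sigma\lambda}\in\Theta$ as follows. Its coordinate $\sigma_l$ is $\beta^{r+1-l}$. Its remaining coordinates, in increasing order of index, are $(u_\lambda,1-\mathbf 1^\top u_\lambda)$.

Suppose that $\alpha$ and $\sigma$ agree in their first $l-1$ positions. At $\theta^{\sigma\lambda}$, the mean in $\Delta^\alpha_l$ depends only on $l$, and it lies strictly between $\beta^{r-l}$ and $\beta^{r+1-l}$. Consequently, at this point,
$$\Delta^\alpha_l>0\ \text{ if }\alpha_l=\sigma_l,\qquad\Delta^\alpha_l<0\ \text{ otherwise}.\tag{A-2}$$
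The positive value depends only on $l$.

By linearity, (A-2) holds on $\operatorname{conv}_\lambda\{\theta^{\sigma\lambda}\}$. Enclose this hull in a bounded, relatively open polyhedron
$$Q_\sigma=\{\theta\in\mathbb A:\varphi(\theta)<0\text{ for all }\varphi\in\mathcal E_\sigma\},$$
where $\mathcal E_\sigma$ is a finite set of affine functions. Take $Q_\sigma$ so small that, on its closure, (A-2) holds and Lemma 4(b) applies to $\rho^\sigma(\theta)$.

*Step 2: menus.* For a small $\varepsilon>0$, put $D^\alpha_l=\sum_{i=1}^l\varepsilon^i\Delta^\alpha_i$ for $0\le l\le r$. The actions are the pairs $(\alpha,v)$ of an ordering and a word. Every menu contains items with gains $D^\alpha_0,\dots,D^\alpha_{r-1}$ and profit $0$. The other items are as follows.

| Action | Gain | Profit |
|---|---|---|
| $(\alpha,\emptyset)$ | $D_r^\alpha$ | $1$ |
| $(\alpha,\emptyset)$ | $D_r^\alpha+\varepsilon^{r+1}\varphi$, for each $\varphi\in\mathcal E_\alpha$ | $s+1$ |
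| $(\alpha,v)$, $v\ne\emptyset$ | $D_r^\alpha$ | $0$ |
| $(\alpha,v)$, $v\ne\emptyset$ | $D_r^\alpha+\varepsilon^{r+1}h_v\circ\rho^\alpha$ | $1+\lvert v\rvert$ |

Since $Q_\alpha$ is bounded, the values of the functions in $\mathcal E_\alpha$ determine $\theta$. Hence $\dim\mathcal U^1=p$.

By (A-2) and compactness, we can choose $\varepsilon$ so that the following hold for every $\sigma$ and every $\theta\in Q_\sigma$.

- If $\alpha\ne\sigma$ and their longest common prefix has length $l$, the unique response to $(\alpha,v)$ is the item $D^\alpha_l$, with profit $0$.
- The response to $(\sigma,\emptyset)$ is $D^\sigma_r$, with profit $1$.
- For $v\ne\emptyset$, the response to $(\sigma,v)$ is the last item if $h_v(\rho^\sigma(\theta))\ge0$, and $D^\sigma_r$ otherwise.

For the first claim, note that the gains increase strictly up to $D^\alpha_l$. Every later gain differs from $D^\alpha_l$ by $\varepsilon^{l+1}(\Delta^\alpha_{l+1}+O(\varepsilon))<0$. The other two claims hold because $D^\sigma_0<\dots<D^\sigma_r$.

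*Step 3: $\kappa\le k$.* Given $\theta\in\Theta$, let $\sigma$ list the indices of its $r$ largest coordinates in decreasing order of value. Then $\Delta^\sigma_l(\theta)\ge0$ for all $l$.

If $\theta\notin Q_\sigma$, some $\varphi\in\mathcal E_\sigma$ is nonnegative at $\theta$. The action $(\sigma,\emptyset)$ then earns $s+1$, the largest profit in any menu. This action alone is a plan.

If $\theta\in Q_\sigma$, the response to $(\sigma,\emptyset)$ is $D_r^\sigma$. This response is impossible outside $Q_\sigma$, where another item has at least the same gain and a larger profit. So every consistent $\hat\theta$ lies in $Q_\sigma$. If $s=1$, this already proves optimality.

If $s\ge2$, let $v$ be a longest word with $h_v(\rho^\sigma(\theta))\ge0$, or the empty word if there is none. Add the action $(\sigma,v)$ and, unless $v$ is a leaf, the $q$ actions $(\sigma,vi)$. At $\rho^\sigma(\hat\theta)$, every consistent $\hat\theta$ has all $h_{vi}<0$, and has $h_v\ge0$ if $v\neq\emptyset$. By Lemma 4(b), no longer word $v'$ has $h_{v'}\ge0$. So the observed profit $1+|v|$ is optimal for $\hat\theta$. This plan has at most $q+2=k$ actions.

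*Step 4: the lower bound.* Restrict attention to the parameters $\theta^{\sigma\lambda}$, and regard $(\sigma,\lambda)$ as a secret string of length $p-1$. The only optimal action for this secret is $(\sigma,\lambda)$ itself.

Pad each action arbitrarily to a string of the same form. By Steps 1 and 2 and Lemma 4(a), its feedback is determined by the action and the length of the common prefix of the padded string and the secret. Successive positions of the secret admit $p+1,p,\dots,s+2$ letters, followed by $s-1$ positions with $q$ letters each.

An adversary maintains a prefix and a set of at least two admissible next letters. The surviving secrets are those that begin with the prefix followed by an admissible letter. If a padded action begins in this way, he deletes that letter. When only one letter remains, he appends it to the prefix and moves to the next position.

After each period, all surviving secrets have produced the same feedback so far, and none equals an action played. At most one letter is deleted per period. The adversary can therefore continue for at least
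$$T_0=\sum_{j=s+1}^pj+(s-1)(k-3)$$
periods, and so $\tau^*\ge T_0+1$.

For $s<j\le p$ we have $j\ge k-3$, so $j\ge\max\{k,j+1\}-3$. For $2\le j\le s$ we have $\max\{k,j+1\}=k$. Hence $T_0\ge B(p,k)-3(p-1)$, which proves the theorem. ■

**Proof of Theorem 3.** We use two known facts.

- Given a nonempty set of bit strings of a fixed length with a polynomial-time membership test, a uniform element can be drawn in probabilistic polynomial time with an NP oracle. The failure probability can be made exponentially small (Bellare et al. 2000). Appending a counter allows sampling with polynomial-time computable nonnegative integer weights.
- A feasible system of rational linear equations and strict or weak inequalities has a solution of encoding length polynomial in the dimension and the length of its longest row, whatever the number of rows (Schrijver 1986, Chapter 10).

We allow the $i$th randomized step to fail with probability $\delta'=\delta/(2i^2)$. All steps then succeed with probability at least $1-\delta$.

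*Forecasts.* Under RP or VP feedback, $f(x)$ is computed by linear programming, and there are at most $p+1$ phases.

Under Standard feedback, let $G$ consist of all integer vectors with entries bounded in absolute value by $2^{\operatorname{poly}(\ell)}$. By the second fact, the bound can be chosen from the known data so that every sign pattern is represented. Let $y_g(x)$ be the lexicographically smallest point of $O(x;g)$. Weights and votes are then computable in polynomial time.

At the start of a phase, draw $O(|R|+\log(1/\delta'))$ vectors from $G$ in proportion to their weights. Let $f(x)$ be the feedback for which a strict majority of the sample votes, or $\bot$ if there is none. By Hoeffding's inequality and a union bound over $X$, the following holds for all $x$: a feedback with at least $3/4$ of the total weight is the forecast.

As in Lemma 3, each surprise then multiplies the total weight by at most $3/4+\tfrac12\cdot\tfrac14=7/8$. There are therefore $\operatorname{poly}(\ell)$ phases.

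Under each feedback type, $f$ is computable in polynomial time. Its values have length $\operatorname{poly}(\ell)$, since $E$ and each nonempty $E_g$ are described by at most $n$ equations of that length.

*Witnesses.* Use the oracle to find an action $x^\circ$ of largest forecast profit. Let $\hat w$ be the larger of this profit and $\bar w(\mathcal H)$. A *witness against* $S\subseteq X$ is a pair $(\hat c,x')$ with
$$\hat c\in\mathcal U(\mathcal H\cup f[S]),\qquad w(x';\hat c)>\hat w.$$
These conditions can be tested by linear programming; see the justification of (A-1).

They are preserved when $\hat c$ is replaced by a vector of $\mathcal U^1$ that has the same sign pattern and satisfies the same feedback equations. Under Standard feedback, the equation for an action $x$ fixes the cost of one vertex of $O(x;\hat c)$. By the second fact, if a witness exists, then one exists with encoding length at most $\Lambda=\operatorname{poly}(\ell)$. This bound does not depend on $S$ and can be computed from the data and the history.

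We count only such short witnesses, so there are at most $2^\Lambda$. The oracle decides whether any remain. In the same way, it decides whether the observed history is conclusive.

*Plans.* If there is no witness against $S$, then $S\cup\{x^\circ\}$ is a plan. Conversely, there is no witness against a plan, and Lemma 1 provides a plan of size at most $\tau^*$. For any $S$, some action of that plan therefore removes at least a fraction $1/\tau^*$ of the witnesses against $S$.

Suppose that $k\ge\tau^*$, and start with $S=\emptyset$. Draw $M=O(k(|R|+\log(1/\delta')))$ uniform witnesses against $S$. Use the oracle to add to $S$ an action that removes the most of them.

By Chernoff's bounds and a union bound over $X$, some action removes at least $M/(2k)$ sampled witnesses, while no action with true fraction below $1/(4k)$ does so. The added action thus removes at least a fraction $1/(4k)$ of all witnesses. After $4k\Lambda$ such steps none remain.

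Run this procedure for $k=1,2,4,\dots$, allowing $4k\Lambda$ steps each time, until the oracle reports that no witness remains. It stops with $k<2\tau^*$ and returns a plan of size at most $8\tau^*\Lambda+1$.

Using these forecasts and plans in Definition 1 gives $\operatorname{poly}(\ell)$ phases of $\operatorname{poly}(\ell)\,\tau^*$ periods each. The total computation is polynomial in $\ell$, $\tau^*$ and $\log(1/\delta)$. ■
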